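# A conditionally tight bound on the number of solutions in stochastic K-adaptability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $K$-adaptability for stochastic linear problems with $\ell$ scenarios. Deciding whether $K\ge 2$ solutions can cover all scenarios is known to be $\mathcal{NP}$-complete. We ask how many solutions an efficient algorithm needs when $K$ are known to suffice, for $2\le K\le \ell^{1-\eta}$ and fixed $\eta>0$. A simple polynomial-time algorithm uses $O(\ell\log K/\log \ell)$ solutions. We prove that a randomized polynomial-time algorithm using $o(\ell\log K/\log \ell)$ solutions exists if and only if satisfiability of Boolean circuits with $N$ inputs and size $S$ can be decided in randomized time $2^{o(N)}S^{O(1)}$, where both $o(\cdot)$ terms have computable rates. The latter would give randomized fixed-parameter algorithms for Clique and Set Cover. Unless it holds, one cannot even find a solution that covers $\omega(\log\ell)$ scenarios when two solutions cover all of them. Under the same assumption, we obtain tight approximation results for objective uncertainty and for the minimum number of solutions. The reduction is randomized and does not use the PCP theorem.

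## I. INTRODUCTION

A decision maker facing uncertain data can often prepare a few plans and pick one after the data are revealed. This is the $K$-adaptability approach of Bertsimas and Caramanis [5]. Computing the best $K$ plans is hard, and a natural remedy is to prepare more plans than strictly necessary. This paper asks how many more are needed.

We use the model of Malaguti, Monaci and Pruente [15]. There are $\ell$ scenarios. Scenario $j$ has a cost vector $\xi^j$, which includes its probability, and a rational polyhedron $X^j=\{x\in\mathbb R^n: A^jx\le b^j\}$. The *Discrete Constrained Min-E-Min problem* (DCmEm) is

$$\begin{array}{ll}\min & \displaystyle\sum_{j=1}^{\ell}\min\{{\xi^j}^Tx : x\in\mathcal X\cap X^j\}\\ \text{s.t.} & |\mathcal X|\le K.\end{array}\tag{1}$$

A solution $x$ *covers* scenario $j$ if $x\in X^j$. An instance is *$K$-feasible* if $K$ solutions cover all its scenarios. All variables in this paper are continuous, so one linear program decides whether a given set of scenarios has a common solution.

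Our lower bounds hold for *interdiction instances*. In these, a single polytope $X\subseteq[0,1]^n$ with $n\ge\ell$ is given, and
$$X^j=\{x\in X: x_j=0\},\qquad j=1,\dots,\ell .$$

The main complexity result of [15] is that deciding $K$-feasibility is $\mathcal{NP}$-complete for every fixed $K\ge2$. The reductions there use binary variables, and the problem is also shown to be W[2]-hard with parameter $K$. For uncertainty in the objective only, Buchheim and Pruente [7] proved inapproximability for fixed $K\ge 3$. A recent classification of the robust counterpart is given in [18].

Stronger bounds follow from coloring. Given a hypergraph on $\ell$ vertices, let $X=\{x\in[0,1]^\ell:\sum_{j\in e}x_j\ge1\text{ for every edge }e\}$. The resulting interdiction instance is $K$-feasible exactly when the hypergraph is $K$-colorable. Hence it is $\mathcal{NP}$-hard to cover a 2-feasible instance with any constant number of solutions [8], or with $(\log\ell)^{\delta}$ solutions for some $\delta>0$ [6]. It is quasi-$\mathcal{NP}$-hard to do so with $2^{(\log \ell)^{1/10-o(1)}}$ solutions [12, 13]. When $K$ may grow polynomially with $\ell$, graph coloring excludes the ratio $\ell^{1-\varepsilon}$ unless $\mathcal P=\mathcal{NP}$ [9, 22].

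*a. Contributions* Our main result, Theorem 1, identifies $\ell\log K/\log\ell$ as the threshold. This number of solutions can be reached in polynomial time. Improving it by an unbounded factor in randomized polynomial time is *equivalent* to solving Circuit-SAT in randomized time $2^{o(N)}S^{O(1)}$. If no such Circuit-SAT algorithm exists, the lower bound for $K=2$ thus rises from $\ell^{o(1)}$ in the works above to the optimal order $\ell/\log\ell$. This assumption is stronger than $\mathcal P\ne\mathcal{NP}$, but the equivalence shows that it is necessary for such a bound against randomized algorithms.

Several ingredients come from earlier work.

- The algorithms use a partitioning technique known from coloring and hereditary subset problems [4, 11].
- Our polytope is a lifting in the style of Sherali and Adams [19], and we analyze it with the halving argument of learning theory [14].
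- Refuting majority constraints by low-degree polynomials follows [2]. The tolerance of majority to few corrupted votes under bounded independence is used in [21].
- Umans [20] and Marx [16] derived inapproximability for other problems from assumptions on limited nondeterminism and fixed-parameter tractability.

The new part is the reduction of Theorem 2, in which two solutions cover everything in one case, while each solution covers only logarithmically many scenarios in the other.

*b. Outline* Section II states the main theorem and gives the reduction. Section III presents the matching algorithms and completes the proof. Section IV derives consequences for approximation, and Section V lists open questions.

## II. COMPLEXITY RESULTS

Logarithms are to base 2, and $[t]=\{1,\dots,t\}$. Randomized algorithms succeed with probability at least $2/3$.

A *growth function* is a computable, non-decreasing, unbounded function with positive integer values. In our results, $o(\cdot)$ and $\omega(\cdot)$ mean smaller and larger by a growth function. Every growth function $h$ is bounded below by one that can be evaluated at $N$ in time polynomial in $N$: compute $h(1),h(2),\dots$ for $N$ steps and return the last value obtained, or 1 if there is none.

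Circuit-SAT asks whether a Boolean circuit with $N$ inputs and size $S\ge N$ accepts some input.

**Theorem 1.** Fix $\eta>0$. Let $K=K(\ell)$ be an integer computable in time polynomial in $\ell$, with $2\le K\le\ell^{1-\eta}$ for all large $\ell$. The following claims about (DCmEm) refer to instances with sufficiently large $\ell$.

For every constant $c\ge1$, a deterministic polynomial-time algorithm covers every $K$-feasible instance with at most $\ell\log K/(c\log\ell)$ solutions. Moreover, the following statements are equivalent.

**(a)** For some growth function $h$, a randomized polynomial-time algorithm covers every $K$-feasible instance with at most $\dfrac{\ell\log K}{h(\ell)\log\ell}$ solutions.

**(b)** For some growth function $h$, a randomized polynomial-time algorithm distinguishes $K$-feasible interdiction instances from interdiction instances in which every solution covers fewer than $\dfrac{h(\ell)\log\ell}{\log K}$ scenarios.

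**(c)** For some growth function $g$, a randomized algorithm decides Circuit-SAT in time $2^{N/g(N)}S^{O(1)}$.

The deterministic version of (c) is a known characterization of the collapse W[P] = FPT [1, 10]. Statement (c) itself would give randomized fixed-parameter algorithms for Clique and Set Cover. Indeed, a choice of $k$ out of $n$ objects is checked by a polynomial-size circuit with $k\lceil\log n\rceil$ inputs. The running time in (c) is then polynomial once $g(\lceil\log n\rceil)\ge k$, and otherwise $n$ is bounded in terms of $k$.

We do not use the Exponential Time Hypothesis, whose refutation was announced in 2026 (see [17]). Unlike that hypothesis, (c) concerns general circuits, whose size may far exceed their number of inputs.

The core of Theorem 1 is the following unconditional reduction.

**Theorem 2.** There are absolute constants $c_0,N_0$ and a randomized algorithm with the following properties. It receives a circuit $C$ with $N\ge N_0$ inputs and size $S$, an integer $2\le k\le\log N$, and an integer $2\le K\le\ell$, where $\ell:=2^{\lceil N/k\rceil}$. In time $(\ell S)^{O(1)}$, with an absolute exponent, it returns an interdiction instance with $\ell$ scenarios such that:

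1. if $C$ is satisfiable, the instance is $K$-feasible;
2. if $C$ is unsatisfiable, then with probability at least $9/10$ every solution covers fewer than $c_0k^6\log\ell/\log K$ scenarios.

We first explain the idea for $K=2$. An input of $C$ is encoded by $R$ symbols, any $k$ of which determine it. Each scenario attaches a random sign to every value of every symbol, and asks that the $R$ signs have a non-negative sum. Reversing all signs gives a second solution, which covers the remaining scenarios.

A fractional point need not describe any input. However, a cubic inequality shows that a point covering many scenarios must use values from short lists in at least $k$ symbols. Repeatedly halving these lists then forces an exact evaluation of $C$.

### A. Encoding and random signs

We use the parameters
$$b=\lceil N/k\rceil,\qquad \ell=2^b,\qquad \kappa=\lfloor\log K\rfloor,\qquad r=6k,\qquad R=r^2,$$
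$$\gamma=\frac1{2r^3},\qquad m=\left\lceil \frac{64r^6b}{\kappa}\right\rceil,\qquad \Lambda=32r^{10}b,\qquad D=R\lceil\log(\Lambda+1)\rceil .$$
Note that $1\le\kappa\le b$. Since $\ell\ge2^{N/\log N}$, we can choose $N_0$ so that $\ell\ge\max\{R,N\}$.

Let $\mathbb F$ be the field with $\ell$ elements, identified with $\mathbb F_2^b$ through a basis. Fix distinct $\alpha_1,\dots,\alpha_R\in\mathbb F$. After adding dummy inputs, an input $w$ of $C$ has $kb$ bits. We read it as a polynomial over $\mathbb F$ of degree less than $k$, and call
$$w_u:=w(\alpha_u),\qquad u\in[R],$$
its *symbols*.

For each $J\subseteq[R]$ with $|J|=k$, interpolation recovers $w$ from $(w_u)_{u\in J}$ by an $\mathbb F_2$-linear bijection. Let $C_J$ be a circuit that interpolates and then applies $C$. It has one input $(u,s)$ for each $u\in J$ and each bit position $s\in[b]$, and it can be built from $O(S+N^2)$ binary NAND gates. If $C$ accepts $w$, then $C_J$ accepts $(w_u)_{u\in J}$. If $C$ is unsatisfiable, so is $C_J$.

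Let $\mathcal I$ be the family of subsets of $[R]$ with one, two or three elements. Put
$$\pi_1=2r^2-1,\qquad \pi_2=-2r,\qquad \pi_3=3,\qquad W(t)=\sum_{d=1}^3|\pi_d|\binom td .$$

**Lemma 1.** For $\zeta\in\{-1,1\}^R$ and $Y=\sum_u\zeta_u$, we have
$$\sum_{I\in\mathcal I}\pi_{|I|}\prod_{u\in I}\zeta_u=r^3+\tfrac12Y(Y-r)^2. \tag{2}$$
Moreover, $W(R)\le r^6$ and $W(k)+\gamma W(R)<r^3$.

*Proof.* Let $e_d$ be the $d$-th elementary symmetric polynomial of $\zeta$. Since $\zeta_u^2=1$, we have
$$Y=e_1,\qquad Y^2=R+2e_2,\qquad Y^3=6e_3+(3R-2)e_1 .$$
Substituting these in $Y^3-2rY^2+r^2Y$, with $R=r^2$, gives (2).

Next, $W(t)\le2r^2t+rt^2+t^3/2$. As $r\ge12$, this yields $W(R)\le 2r^4+r^5+r^6/2\le r^6$, so $\gamma W(R)\le r^3/2$. It also yields $W(k)\le(\frac13+\frac1{36}+\frac1{432})r^3<r^3/2$. □

The only random step of the reduction is to draw independent uniform signs
$$f_{j,i,u}(v)\in\{-1,1\},\qquad j\in[\ell],\ i\in[\kappa],\ u\in[R],\ v\in\mathbb F .$$
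For $I\in\mathcal I$ and $v\in\mathbb F^I$, write $f_{j,i,I}(v)=\prod_{u\in I}f_{j,i,u}(v_u)$.

Let $T$ be a set of $m$ scenarios. A tuple $v\in\mathbb F^I$ is *heavy* for $T$ if
$$\sum_{i=1}^{\kappa}\Big|\sum_{j\in T}f_{j,i,I}(v)\Big|>\gamma\kappa m .$$
The *list* $L_u(T)\subseteq\mathbb F$ consists of the coordinates $v_u$ of all heavy tuples $v\in\mathbb F^I$, over all $I\in\mathcal I$ containing $u$. We call the signs *balanced* if $|L_u(T)|\le\Lambda$ for every $u$ and every set $T$ of $m$ scenarios.

**Lemma 2.** The signs are balanced with probability at least $9/10$.

*Proof.* Fix $T$, $I$ and $u\in I$. A tuple $v$ is heavy exactly when some $\sigma\in\{-1,1\}^\kappa$ satisfies
$$\sum_{i=1}^\kappa\sum_{j\in T}\sigma_if_{j,i,I}(v)>\gamma\kappa m .$$
For fixed $\sigma$, the left-hand side is a sum of $\kappa m$ independent uniform signs. By Hoeffding's inequality, $v$ is heavy with probability at most $2^\kappa e^{-\gamma^2\kappa m/2}$.

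Let $t=32r^6b$, and consider $t$ tuples in $\mathbb F^I$ with pairwise distinct $u$-coordinates. Condition on all signs of the symbols other than $u$. Each of the $t\kappa m$ products $f_{j,i,I}(v)$, with $j\in T$, contains its own remaining random sign. These products are therefore independent and uniform.

There are at most $\ell^{3t}$ choices for the tuples. Hence the probability that $t$ heavy tuples with distinct $u$-coordinates exist is at most
$$\big(\ell^3\,2^\kappa e^{-\gamma^2\kappa m/2}\big)^t\le e^{-\gamma^2\kappa mt/4}\le e^{-2bm}\le\ell^{-2m}.$$
The first inequality uses $\ell^32^\kappa\le2^{4b}$ and $\gamma^2\kappa m/4\ge4b$. The second uses $\gamma^2t/4=2b$.

Each $u$ lies in at most $R^2$ members of $\mathcal I$, so there are at most $\ell^mR^3$ triples $(T,I,u)$. The total failure probability is at most $R^3\ell^{-m}\le\ell^{3-m}\le1/10$. If no triple fails, every list has at most $R^2t=\Lambda$ elements. □

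The lists are used only in the analysis. The reduction does not compute them.

### B. The instance

A *literal* is a triple $(u,s,\beta)\in[R]\times[b]\times\{0,1\}$. It states that bit $s$ of symbol $u$ equals $\beta$. A *context* $\Gamma$ is a set of at most $D$ literals. Let $V_u(\Gamma)\subseteq\mathbb F$ be the set of values that satisfy all literals of $\Gamma$ about symbol $u$, and let $V_I(\Gamma)=\prod_{u\in I}V_u(\Gamma)$. These sets may be empty.

The polytope $X$ has the following variables, all restricted to $[0,1]$:

- $x_j$ for each scenario $j$;
- $a^\Gamma$ for each context $\Gamma$;
- $y^\Gamma_{I,v,\sigma}$ for each context $\Gamma$, each $I\in\mathcal I$, each $v\in V_I(\Gamma)$ and each $\sigma\in\{-1,1\}^\kappa$;
- $z^{\Gamma,J}_p$ for each context with $|\Gamma|<D$, each $k$-subset $J\subseteq[R]$ and each gate or input $p$ of $C_J$.

Define the linear forms
$$G_j^\Gamma=\sum_{I\in\mathcal I}\pi_{|I|}\sum_{v,\sigma}y^\Gamma_{I,v,\sigma}\sum_{i=1}^\kappa\sigma_i^{|I|}f_{j,i,I}(v).$$
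The first group of constraints is
$$a^\emptyset=1,\tag{3}$$
$$\sum_{v,\sigma}y^\Gamma_{I,v,\sigma}=a^\Gamma\qquad\text{for all }\Gamma\text{ and }I,\tag{4}$$
$$G_j^\Gamma+2\kappa r^6x_j\ge\kappa r^3a^\Gamma\qquad\text{for all }\Gamma\text{ and }j.\tag{5}$$

The second group is imposed for every $\Gamma$ with $|\Gamma|<D$ and every $J$. We abbreviate $z_p=z_p^{\Gamma,J}$. First,
$$z_p\le a^\Gamma\ \text{ for all }p,\qquad z_{\mathrm{out}}=a^\Gamma,\tag{6}$$
where $\mathrm{out}$ is the output gate. For each NAND gate $p$ with predecessors $p'$ and $p''$, we require
$$z_p\ge a^\Gamma-z_{p'},\qquad z_p\ge a^\Gamma-z_{p''},\qquad z_p\le2a^\Gamma-z_{p'}-z_{p''}.\tag{7}$$
For each input $(u,s)$, we require
$$z_{(u,s)}\le a^{\Gamma\cup\{(u,s,1)\}},\qquad a^\Gamma-z_{(u,s)}\le a^{\Gamma\cup\{(u,s,0)\}}.\tag{8}$$

Scenario $j$ adds the constraint $x_j=0$.

### C. Correctness

**Lemma 3.** If $C$ is satisfiable, the instance is $2^\kappa$-feasible for every choice of the signs.

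*Proof.* Let $C$ accept $w$. Call a context *true* if the symbols of $w$ satisfy all its literals. For each scenario $j$, choose $\sigma(j)\in\{-1,1\}^\kappa$ such that
$$Y_{j,i}:=\sigma(j)_i\sum_{u=1}^Rf_{j,i,u}(w_u)\ge0\qquad\text{for all }i\in[\kappa].$$

We define one solution for each $\sigma\in\{-1,1\}^\kappa$. Set $x_j=0$ if $\sigma(j)=\sigma$, and $x_j=1$ otherwise. For every true context $\Gamma$:

- set $a^\Gamma=1$;
- for each $I$, set $y^\Gamma_{I,v,\sigma}=1$ at $v=(w_u)_{u\in I}$;
- let $z^{\Gamma,J}$ record the evaluation of $C_J$ on $(w_u)_{u\in J}$.

All other variables are zero.

If $\Gamma$ is not true, all its variables vanish and its constraints hold. Suppose that $\Gamma$ is true. Constraints (3), (4), (6) and (7) hold by construction. Constraint (8) holds because adding a literal satisfied by $w$ gives another true context.

It remains to check (5). If $x_j=1$, it holds because $|G_j^\Gamma|\le\kappa W(R)\le\kappa r^6$. If $x_j=0$, apply (2) with $\zeta_u=\sigma_if_{j,i,u}(w_u)$ and sum over $i$. This gives
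$$G_j^\Gamma=\kappa r^3+\frac12\sum_{i=1}^\kappa Y_{j,i}(Y_{j,i}-r)^2\ge\kappa r^3 .$$
Thus all $2^\kappa$ solutions lie in $X$, and the one indexed by $\sigma(j)$ covers scenario $j$. □

**Lemma 4.** If $C$ is unsatisfiable and the signs are balanced, no solution covers $m$ scenarios.

*Proof.* Suppose that a point of $X$ has $x_j=0$ for all $j$ in a set $T$ of size $m$. For a context $\Gamma$, put
$$n_u(\Gamma)=|L_u(T)\cap V_u(\Gamma)|,\qquad U(\Gamma)=\{u:n_u(\Gamma)>0\},$$
$$\Phi(\Gamma)=\sum_{u=1}^R\lceil\log(n_u(\Gamma)+1)\rceil .$$
The term of $\Phi$ indexed by $u$ is the number of binary digits of $n_u(\Gamma)$, where zero has no digits. It drops by at least one whenever a positive $n_u$ is replaced by an integer that is at most $n_u/2$.

We prove by induction on $\Phi(\Gamma)$ that
$$|\Gamma|+\Phi(\Gamma)\le D\quad\Longrightarrow\quad a^\Gamma=0. \tag{9}$$

*Case 1: $|U(\Gamma)|<k$.* This case includes $\Phi(\Gamma)=0$. Summing (5) over $j\in T$ gives
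$$\kappa mr^3a^\Gamma\le\sum_{j\in T}G_j^\Gamma\le\sum_{I\in\mathcal I}|\pi_{|I|}|\sum_{v,\sigma}y^\Gamma_{I,v,\sigma}\sum_{i=1}^\kappa\Big|\sum_{j\in T}f_{j,i,I}(v)\Big| .$$
The sum over $i$ is always at most $\kappa m$. If $I\not\subseteq U(\Gamma)$, every $v\in V_I(\Gamma)$ has a coordinate outside the corresponding list. Such a tuple is not heavy, so the sum over $i$ is at most $\gamma\kappa m$. Using (4), we obtain
$$\kappa mr^3a^\Gamma\le\kappa m\big(W(k)+\gamma W(R)\big)a^\Gamma .$$
By Lemma 1, this forces $a^\Gamma=0$.

*Case 2: $|U(\Gamma)|\ge k$.* Here $\Phi(\Gamma)\ge1$, so $|\Gamma|<D$. Choose a $k$-subset $J\subseteq U(\Gamma)$ and consider an input $(u,s)$ of $C_J$.

For some $\beta\in\{0,1\}$, at most half of the nonempty set $L_u(T)\cap V_u(\Gamma)$ has bit $s$ equal to $\beta$. The context $\Gamma'=\Gamma\cup\{(u,s,\beta)\}$ therefore satisfies
$$\Phi(\Gamma')\le\Phi(\Gamma)-1,\qquad |\Gamma'|+\Phi(\Gamma')\le D .$$
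By induction, $a^{\Gamma'}=0$. Constraints (6) and (8) now give $z^{\Gamma,J}_{(u,s)}\in\{0,a^\Gamma\}$. This holds for every input of $C_J$.

Assume that $a^\Gamma>0$. Then $z^{\Gamma,J}/a^\Gamma$ is binary on the inputs. By (6) and (7), applied gate by gate, it equals the evaluation of $C_J$ on these inputs. By (6), the output is 1. This is impossible because $C_J$ is unsatisfiable. Hence $a^\Gamma=0$, which proves (9).

Finally, the signs are balanced, so $\Phi(\emptyset)\le R\lceil\log(\Lambda+1)\rceil=D$. Thus (9) gives $a^\emptyset=0$, contradicting (3). □

*Proof of Theorem 2.* The first property follows from Lemma 3 and $2^\kappa\le K$. The second follows from Lemmas 2 and 4 with $c_0=130\cdot6^6$, because $(\log K)/2\le\kappa\le b$ gives
$$m\le\frac{65r^6b}{\kappa}\le c_0k^6\,\frac{\log\ell}{\log K}.$$

We now bound the size. Since $k\le\log N$, we have $R=O(\log^2N)$ and $\log\Lambda=O(\log N)$, so $D=O(\log^3N)$. The number of contexts is at most
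$$(2Rb+1)^D=2^{O(\log^4N)}=O(\ell).$$
The number of sets $J$ is at most $R^k=O(\ell)$. Each context has at most $R^3\ell^32^\kappa\le\ell^7$ variables $y$, and each $C_J$ has $O(S^2)$ gates. All coefficients are integers of absolute value at most $2\kappa r^6$.

The field can be constructed by exhaustive search in time $\ell^{O(1)}$, and only $\ell^2\kappa R$ random bits are drawn. Hence the instance can be written down in time $(\ell S)^{O(1)}$, and all implied constants are absolute. □

## III. ALGORITHMS

The upper bound adapts the partitioning argument of [4, 11].

**Theorem 3.** Given a $K$-feasible instance with $K\ge2$ and an integer $m\ge1$, one can cover all scenarios with at most $\ell/m+Km$ solutions by solving at most $\ell K^{3m}$ linear programs.

*Proof.* While at least $Km$ scenarios remain, select $Km$ of them. By the pigeonhole principle, some $m$ of these have a common solution. We find such a subset by testing all
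$$\binom{Km}{m}\le(eK)^m\le K^{3m}$$
candidates. We keep its solution and remove these $m$ scenarios.

After at most $\ell/m$ rounds, fewer than $Km$ scenarios remain, and each receives its own solution. The number of rounds plus the number of remaining scenarios is at most $\ell$, which gives the bound on the linear programs. □

*Proof of Theorem 1.* If $m=O(\log^2\ell)$, then $K\le\ell^{1-\eta}$ implies $Km^2\le\ell$ for large $\ell$. The procedure of Theorem 3 then returns at most $2\ell/m$ solutions.

For the first claim, we may assume that $c$ is an integer. Take $m=\lceil2c\log\ell/\log K\rceil$. The number of solutions is at most $\ell\log K/(c\log\ell)$, and the running time is polynomial because $K^{3m}\le K^3\ell^{6c}$.

*(a) implies (b).* Run the algorithm of (a) within its time bound. Accept if one of the returned solutions covers at least $h(\ell)\log\ell/\log K$ scenarios. On a $K$-feasible instance, every successful run produces such a solution by averaging. On an instance of the other type, no such solution exists.

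*(b) implies (c).* Statement (b) remains true if $h$ is decreased, so we may assume that $h(N)$ is computable in time polynomial in $N$. By repetition, we may also assume that the error probability is at most $1/10$. Given a circuit with $N$ inputs, put
$$k=\min\big\{\lfloor\log N\rfloor,\ \lfloor(h(N)/c_0)^{1/6}\rfloor\big\}.$$
Circuits with $N$ below a suitable constant are handled by enumeration. For the others, apply Theorem 2 with this $k$ and with $K=K(\ell)$.

Since $\ell\ge N$, we have $c_0k^6\le h(N)\le h(\ell)$. Applying the algorithm of (b) to the resulting instance therefore decides satisfiability with error probability at most $1/5$. The total time is $2^{O(N/k)}S^{O(1)}$, with constants independent of $k$. As $k$ is a computable, non-decreasing and unbounded function of $N$, statement (c) follows.

*(c) implies (a).* Again we may assume that $g(N)$ is computable in time polynomial in $N$. Put
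$$H=\min\{g(\lfloor\log\ell\rfloor),\lfloor\log\ell\rfloor\},\qquad m=\left\lceil \frac{H\log\ell}{\log K}\right\rceil,\qquad N=\lceil3m\log K\rceil .$$
We run the procedure of Theorem 3 and replace its enumeration by calls to Circuit-SAT.

An $m$-subset of $Km$ scenarios can be encoded in $N$ bits by its lexicographic rank. Decoding the subset and testing it for a common solution take polynomial time. We can therefore construct a polynomial-size circuit with $N$ inputs that accepts exactly the ranks of the subsets having a common solution.

We have $\log\ell\le N\le7H\log\ell$. Thus $g(N)\ge H$ and $2^{N/g(N)}\le\ell^7$, so each call to the algorithm of (c) takes polynomial time. We find an accepted input by fixing its bits one at a time, retaining the fixed inputs as dummies so that $N$ does not change. Repetition makes the total error probability of the polynomially many calls at most $1/3$.

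The procedure returns at most $2\ell/m\le2\ell\log K/(H\log\ell)$ solutions. This proves (a) with $h=\max\{1,\lfloor H/2\rfloor\}$. □

## IV. APPROXIMATION

For fixed $K$, the same threshold governs the objective value. With order $\ell/\log\ell$ solutions, one can match the optimum of (1). With asymptotically fewer, no finite ratio is possible unless (c) holds.

**Theorem 4.** Fix $K\ge2$ and consider $K$-feasible instances with bounded sets $X^j$ and sufficiently large $\ell$.

1. For every constant $c\ge1$, a deterministic polynomial-time algorithm returns at most $\ell/(c\log\ell)$ solutions whose value is at most the optimum of (1).
2. Unless statement (c) of Theorem 1 holds, no randomized polynomial-time algorithm returns $o(\ell/\log\ell)$ solutions whose value is within a finite factor of that optimum. This remains true when all scenarios share one polytope $X\subseteq[0,1]^n$ and all cost vectors are unit vectors.

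*Proof.* For the first claim, let $t=\lceil2cK\log\ell\rceil$ and split the scenarios into $\lceil\ell/t\rceil$ groups of size at most $t$. Solve (1) on each group by enumerating its at most $K^t=\ell^{O(1)}$ partitions into $K$ classes, with one linear program per class. Return all the solutions selected for the groups.

An optimal set for the whole instance is feasible for each group. Hence the group optima sum to at most the overall optimum, and the value of the returned set is at most this sum. Its size is at most $K\lceil\ell/t\rceil\le\ell/(c\log\ell)$ for large $\ell$.

For the second claim, take an interdiction instance with polytope $X$. Replace the constraint $x_j=0$ of scenario $j$ by the cost $x_j$. A set of solutions now has value zero exactly when it covers the original instance.

If the original instance is $K$-feasible, the optimum is zero. An algorithm with a finite ratio must then return a cover, and this cover has $o(\ell/\log\ell)$ solutions. The proof that (a) implies (b) uses only interdiction instances, so (b), and hence (c), follows. □

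We can also determine the approximability of two related problems. The second is a maximum feasible subsystem problem with mandatory constraints, of the kind studied by Amaldi and Kann [3].

**Corollary 1.** Consider instances in which every $X^j$ is nonempty. Each of the following problems has a polynomial-time $O(\ell/\log\ell)$-approximation:

1. minimize the number of solutions needed to cover all scenarios;
2. maximize the number of scenarios covered by one solution.

Unless statement (c) of Theorem 1 holds, neither has a randomized polynomial-time $o(\ell/\log\ell)$-approximation.

*Proof.* For the first problem, one linear program detects whether the optimum $K^*$ equals 1. Otherwise, run the procedure of Theorem 3 for every $K=2,\dots,\ell$, with $m=\lceil\log\ell/\log K\rceil$. Discard the runs that fail and return the smallest cover. The run with $K=K^*$ succeeds and has ratio at most
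$$\frac{\ell\log K^*}{K^*\log\ell}+\log\ell+1=O(\ell/\log\ell).$$

For the second problem, split the scenarios into $O(\ell/\log\ell)$ groups of size at most $\lceil\log\ell\rceil$, as in [11]. Solve each group by enumeration and return the best solution found. Some group contains an $\Omega(\log\ell/\ell)$ fraction of the scenarios covered by an optimal solution, which gives the ratio.

For the lower bounds, consider 2-feasible instances. An $o(\ell/\log\ell)$-approximation for the first problem gives (a) with $K=2$. For the second problem the optimum is at least $\ell/2$, so such an approximation finds a solution covering $\omega(\log\ell)$ scenarios. This gives (b) with $K=2$. In both cases, Theorem 1 yields (c). □

## V. CONCLUSIONS

For linear scenarios and $2\le K\le\ell^{1-\eta}$, enumerating small groups of scenarios covers a $K$-feasible instance with $O(\ell\log K/\log\ell)$ solutions. This order is optimal among randomized polynomial-time algorithms exactly when Circuit-SAT has no randomized $2^{o(N)}S^{O(1)}$-time algorithm.

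Two questions remain open. First, randomness enters the reduction only through Lemma 2. A construction of balanced signs in deterministic time $\ell^{O(1)}$ would give the same equivalence for deterministic algorithms, and we do not have one. Second, our hard instances are general linear programs. We do not know whether the threshold persists for structured underlying problems such as network flows.
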